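# The Entropy Cost of Hiding a Consensus Value from Colluding Eavesdroppers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents that share no secret in advance and must agree on a value. Colluding adversaries know the protocol and intercept each packet independently with probability $\gamma\in(0,1)$. Protection is the adversaries' normalized mean-square error. We show that it is limited by the private entropy of the agents, however many bits and rounds are used. If the agents have independent uniform $\ell$-bit states and $r$ coin flips each, the best protection of the average over all protocols lies between $(1-\gamma^r)^{N-1}$ and $(1-\beta^{\ell+r})^{N-1}$. Here $\beta>0$ is independent of $N$ in two settings: on all strongly connected digraphs when links are intercepted separately, and on those of bounded degree when an agent's outgoing links are intercepted together. In both settings, order $\log N$ private bits per agent are necessary and sufficient for constant protection, and the protection of every deterministic linear protocol on scalar states decays exponentially in $N$.

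## I. Introduction

Consensus protocols let a network settle on a rendezvous point, a common estimate or a joint decision through local messages. The agreed value is often the most sensitive quantity in the system. It is also exposed in many places, since every agent has to learn it.

An eavesdropper on a real network misses some packets. This raises the possibility of protection without keys or added noise: the agents could choose their messages so that a missed packet causes a lasting error. This paper determines how such protection scales with the size of the network.

### A. Previous Work

Private averaging schemes such as [1] protect the initial states and allow the average to be known. Tsiamis, Gatsis and Pappas [2] used an eavesdropper's packet losses to protect the evolving state of a single plant.

Maity and Tsiotras [3] brought this idea to networks. In their innovation-communication consensus (ICC) protocol, agents transmit state increments. They obtain a protection level of $(1-\gamma)^2$, independent of the network, with or without quantization. Their calculation concerns adversaries that add up the increments they intercept. Maity and Mai [4] analyze a parametric family of estimators and leave communicating adversaries for future work.

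The closest information-theoretic work is that of Papadopoulos, Czap and Fragouli [5]. They find the secrecy capacity of an erasure line network with rate-limited randomness, and observe that each tapped hop consumes its own randomness. They fix the network and let the message length grow. The cost studied here arises even for a one-bit secret, grows with the network, and is invisible in that limit.

We use several known tools: the rectangle property of protocols [6], an inequality from population recovery [7], [8], and entropy sampling arguments in the spirit of [9], [10]. Our protocols combine privacy amplification [11], key propagation along a tree [12], and the mirroring of Agarwal et al. [13]. The main novelty is in the converse bounds.

### B. Motivation and Contribution

The analyses in [3], [4] fix both the protocol and the form of the estimator. We ask what the best protocol achieves against the best estimator.

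The answer comes from a conflict at each agent. The packets entering and leaving an agent determine the consensus value. If these packets hold little uncertainty, the adversaries have an appreciable chance of resolving it. If they hold much uncertainty, the intercepted part uses up some of the network's finite supply of entropy. The network must survive this conflict $N$ times.

First, we show that ICC with an invertible consensus matrix is at most $(1-\gamma)^N$-protected against the optimal estimator. Second, we prove exponential decay for every deterministic linear protocol in the two settings of the abstract. Third, for unit-disk networks under the interception model of [3], we show that deterministic linear protection becomes possible at degrees of order $\log N$. Fourth, we bound the protection of arbitrary nonlinear protocols with finite entropy, including protocols that agree only approximately. Fifth, we match these bounds up to a constant factor in the entropy per agent.

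Sections II and III give the model. Sections IV and V treat ICC and general linear protocols. Section VI treats arbitrary protocols and contains the main result, Theorem 7. Section VII gives an example and Section VIII concludes. Proofs are collected in the appendices.

## II. Background and Preliminaries

### A. Linear Consensus with Innovations

Let $\mathcal G$ be a strongly connected digraph on $N\ge2$ agents with maximum out-degree $\Delta$. Agent $i$ has a scalar state $x_i(k)$. Classical consensus follows $x(k+1)=Lx(k)$, where $L$ is row-stochastic with positive weights on the links and on the diagonal. ICC [3] realizes the same dynamics by sending $x_i(0)$ at time $0$ and
$$\xi_i(k)=x_i(k+1)-x_i(k)$$
at time $k+1$.

We write $\log$ for $\log_2$ and $\operatorname{mmse}(X|Y)=\mathbb E\operatorname{Var}(X|Y)$. The kurtosis of $X$ is $\mathbb E(X-\mathbb EX)^4/\operatorname{Var}(X)^2$. To *flood* a value is to relay it to all agents on a fixed schedule.

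### B. General Protocols

The *seed* $\omega_i\in\Omega_i$ of agent $i$ consists of everything private to it: its initial state, its random numbers and any secret weights. Let $\Omega=\prod_i\Omega_i$.

**Definition 1.** A *protocol* specifies $x_i(k)$, and the message on each outgoing link of agent $i$ at time $k$, as functions of $\omega_i$ and of the messages that $i$ received before time $k$. It *reaches consensus* if, for every $\omega\in\Omega$, all states converge to a common limit $S(\omega)$.

Memory, message size and running time are unrestricted, and silence counts as a message. Requiring consensus on the whole product set expresses the absence of pre-shared keys.

A protocol is *linear* if $\Omega_i=\mathbb R^{d_i}$ with $d_i\ge1$, the messages are real vectors, and all the functions are linear, possibly with time-varying coefficients. Its *dimension* is $D=\sum_i d_i$. It is *deterministic linear* if $\omega_i=x_i(0)$, as in ICC.

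## III. Consensus in the Presence of Colluding Adversaries

### A. Eavesdropping Model

We consider two ways of grouping messages into packets.

- Under *link interception*, a packet is the message on one link at one time.
- Under *agent interception*, the model of [3], a packet consists of all messages sent by one agent at one time.

Each packet is intercepted with probability $\gamma\in(0,1)$, independently of the other packets and of the seeds. The agents do not learn which packets are intercepted. Unlike in [3], the adversaries know the protocol and pool their observations. Their record $Z$ contains the labels and contents of all intercepted packets.

### B. $\epsilon$-Protection Against Optimal Estimators

An error bound for a fixed initial state cannot hold against every estimator, because a constant guess may be right. We therefore place a prior on the seeds.

**Definition 2.** If $0<\operatorname{Var}(S)<\infty$, the *protection level* of a protocol is
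$$\epsilon=\frac{\operatorname{mmse}(S|Z)}{\operatorname{Var}(S)}\in[0,1].$$

### C. Cuts and Samples

The *cut* of agent $i$ is the set of packets containing a message to or from $i$. Let $T_i$ denote their contents.

**Lemma 1.** (i) If a protocol reaches consensus, then $S$ is a function of $T_i$ for every $i$.

(ii) Suppose the seeds are independent and the message alphabets are finite. For $j\ne i$, the states $x_i(k)$ and $x_j(k)$ are conditionally independent given the part of $T_i$ sent before time $k$.

*Proof.* Appendix A.

An *$(m,q)$-family* is a set of $m$ agents such that each packet lies in at most $q$ of their cuts. We number these agents $1,\dots,m$. The set of all agents is an $(N,q)$-family with
$$q=\begin{cases}2&\text{under link interception},\\ \Delta+1&\text{under agent interception}.\end{cases}\tag{1}$$

A *$p$-sample* of a tuple $T=(T^1,T^2,\dots)$ is $Y=(A,T^A)$, where $A$ contains each index with probability $p$, independently of everything else.

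Take $p$-samples $Y_1,\dots,Y_m$ of the cuts of an $(m,q)$-family, with $p=\gamma/q$. Each packet is sampled at least once with probability at most $\gamma$, independently across packets. We can therefore couple the samples with the interceptions so that every sampled packet is intercepted. Thus the adversaries can generate $Y_1,\dots,Y_m$ from $Z$ and independent randomness. Our converse proofs reveal these samples one at a time.

## IV. Innovation Communication Is $(1-\gamma)^N$-Protected

**Theorem 1.** Consider ICC under agent interception, with $L$ invertible. With probability at least $1-(1-\gamma)^N$, the packets intercepted from some single agent determine $S$, even without knowledge of the entries of $L$. Hence $\epsilon\le(1-\gamma)^N$. Equality holds if $L$ is doubly stochastic and $x(0)$ is standard Gaussian.

*Proof.* Appendix B.

The attack reconstructs missed increments from later ones, which the estimator in [3] does not attempt. We next ask whether a different choice of linear messages can do better.

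## V. Limits of Linear Communication Schemes

**Theorem 2.** Let a linear protocol of dimension $D$ reach consensus. Take any $(m,q)$-family and let $p=\gamma/q$. The adversaries recover $S$ exactly, except with probability at most
$$\exp\left(-\frac m2\,p^{4D/(pm)}\right).\tag{2}$$
The protection level is at most (2) under every prior.

*Proof.* Appendix C.

Setting $D=m=N$ gives the following consequence.

**Corollary 1.** Every deterministic linear protocol that reaches consensus has $\epsilon\le e^{-cN}$, where $c=\frac12(\gamma/q)^{4q/\gamma}$ and $q$ is given by (1).

On graphs of bounded degree, ICC in the equality case of Theorem 1 is therefore optimal among deterministic linear protocols, up to the constant in the exponent.

Under agent interception, large degrees help because one packet can serve many receivers. A *unit-disk graph* joins two points of the plane, in both directions, when their distance is at most one.

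**Theorem 3.** Consider deterministic linear protocols on connected unit-disk graphs under agent interception. Fix $\gamma$, let $x(0)$ be standard Gaussian, and let $N\to\infty$.

(i) If $\Delta=o(\log N)$, the protection level of every such protocol that reaches consensus tends to $0$.

(ii) If the minimum degree satisfies $d_{\min}/\log N\to\infty$, there are such protocols that compute the exact average and whose protection level tends to $1$.

*Proof.* Appendix D.

## VI. Consensus with Limited Entropy

### A. A Bound for Arbitrary Protocols

For nonlinear protocols there is no dimension to count. A cut may spread a small amount of uncertainty over arbitrarily many packets, so the adversaries cannot expect to intercept all the relevant ones. The following inequality does not depend on the number of packets. It is a complex-valued form of the lower bound in [8, Proposition 9], and the proof is theirs.

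**Lemma 2.** Let $T$ be a finite tuple taking finitely many values, let $g$ be a complex function of $T$, and let $Y$ be a $p$-sample of $T$. For every value $t$,
$$\big|\mathbb E[g\,\mathbf 1_{T=t}]\big|\le\big(\mathbb E\,|\mathbb E[g|Y]|\big)^p\,\big(\mathbb E|g|\big)^{1-p}.$$

*Proof.* Appendix E.

The next lemma is the central step. It shows that sampling a cut reduces either the uncertainty about $S$ or the number of seeds that remain possible.

**Lemma 3.** Let $\omega$ have a support of finite size $n$. Let $T$ be a finite tuple of functions of $\omega$, and let $S$ be a real function of $T$ with standard deviation $\sigma$. Given a $p$-sample $Y$ of $T$, let $\sigma_Y$ be the posterior standard deviation of $S$ and $n_Y$ the posterior support size of $\omega$. For $\Lambda\ge1$ set
$$\eta=2^{-2(\Lambda+1)/p},\qquad\theta=\frac{4\eta}{p\Lambda}.$$
Then
$$\mathbb E\big[\sigma_Y\,n_Y^{\theta/2}\big]\le\sqrt{1-\eta}\;\sigma\,n^{\theta/2}.\tag{3}$$

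*Proof.* Appendix F.

**Theorem 4.** Let a protocol with $|\Omega|=2^{H_0}<\infty$ reach consensus. Take any $(m,q)$-family and set
$$p=\gamma/q,\qquad\eta=2^{-4/p-12H_0/(p^2m)}.$$
Under every prior,
$$\mathbb E\sqrt{\operatorname{Var}(S|Z)}\le e^{-m\eta/4}\sqrt{\operatorname{Var}(S)}.\tag{4}$$
If $S$ has kurtosis $\mu$, then $\epsilon\le\mu^{1/3}e^{-m\eta/6}$.

*Proof.* Appendix G.

The limit $S$ is arbitrary here. It may be an average, a majority vote or the solution of a distributed optimization problem.

### B. Practical Consensus

Quantized protocols often agree only approximately. The next theorem covers this case and allows continuous seeds.

**Theorem 5.** Suppose the seeds are independent and the message alphabets are finite. Fix an agent $j$ and a time $k$ such that $X=x_j(k)$ has positive variance and finite kurtosis $\mu$. Let $H$ be the Shannon entropy of all messages sent before time $k$, and let
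$$\delta=\max_i\frac{\mathbb E(x_i(k)-X)^2}{\operatorname{Var}(X)}.$$
For any $(m,q)$-family with $m\ge2$, and with $p=\min\{\gamma,\frac12\}/q$,
$$\frac{\operatorname{mmse}(X|Z)}{\operatorname{Var}(X)}\le\delta+2m^{-p/2}+\frac{16}{p}\sqrt{\frac{\mu(1-\gamma)H}{m\log m}}.\tag{5}$$

*Proof.* Appendix H.

The entropy $H$ is at most that of the seeds. Suppose $\gamma$ is fixed, $\mu$ and the $q$ in (1) are bounded, and $H=o(N\log N)$. Then the adversaries' normalized error exceeds the agents' own disagreement by at most $o(1)$.

### C. A Matching Protocol

Fix a spanning tree directed toward agent $1$. Each agent $i\ne1$ then has a parent $\pi(i)$ among its outgoing neighbors. Give every agent $r\ge1$ fair coins, independent of $x(0)$. The following algorithm can be placed around any deterministic base protocol. The states stay fixed during steps 1–3.

**Algorithm 1: Mirrored Consensus**

1. Each agent $i\ne1$ sends its coins to $\pi(i)$, one per time step. For every agent $i$, let $K_i$ be the parity of its coins.
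2. For each $i\ne1$, agent $\pi(i)$ floods $K_i\oplus K_{\pi(i)}$.
3. Each agent recovers $K_1$ from its own parity and the flooded bits, and sets $s=(-1)^{K_1}$.
4. The agents run the base protocol on variables $y_i$ initialized at $s\,x_i(0)$, and set $x_i=s\,y_i$.

Steps 1–3 can be carried out with one bit per link per time step. If the base protocol is classical consensus, the dynamics $x(k+1)=Lx(k)$ are only delayed.

Let $\mathcal X_\ell$ be a set of $2^\ell$ equally spaced levels, symmetric about $0$, with $\ell\ge1$.

**Theorem 6.** The following hold under either interception model.

(i) Let $x(0)$ and $-x(0)$ have the same law. Under Algorithm 1, every estimator $\hat x(Z)$ satisfies, at every time $k$,
$$\mathbb E\|x(k)-\hat x(Z)\|^2\ge(1-\gamma^r)^{N-1}\,\mathbb E\|x(k)\|^2.$$
If the base protocol reaches consensus, then $\epsilon\ge(1-\gamma^r)^{N-1}$.

(ii) Let $x(0)\in\mathcal X_\ell^N$ and $\alpha\in(0,1)$. There is an exact average consensus protocol with
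$$r=O\left(\frac{\ell+\log(N/\alpha)}{1-\gamma}\right)$$
for which $Z$ is independent of $x(0)$, outside a set of interception patterns of probability at most $\alpha$.

*Proof.* Appendix I.

Algorithm 1 hides only a global sign, which suffices for mean-square protection. Part (ii) hides everything, and still uses $O(\log N)$ coins when $\ell=O(\log N)$ and $\alpha,\gamma$ are fixed.

**Remark 1.** Quantization can supply the coins. Let the initial states be independent and uniform on $[-1,1]$. Their first $\ell$ binary digits give quantized states, and their next $r$ digits are independent fair coins. Applied to the quantized states, Algorithm 1 becomes a deterministic protocol. It agrees on a value within $2^{-\ell}$ of the average and protects that value at level at least $(1-\gamma^r)^{N-1}$. Deterministic quantized protocols can thus achieve what Corollary 1 rules out for deterministic linear ones.

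### D. The Optimal Protection Level

**Theorem 7 (Main Result).** Let $\mathcal G$ be strongly connected, and let $q$ be given by (1). Suppose each agent has a uniform initial state in $\mathcal X_\ell$ and $r\ge0$ fair coins, all independent, and no other private data. Let $\epsilon^\star$ be the supremum of the protection level over all protocols that reach consensus on the average. Then
$$\boxed{(1-\gamma^r)^{N-1}\le\epsilon^\star\le(1-\beta^{\ell+r})^{N-1}}\tag{6}$$
for a constant $\beta\in(0,1)$ that depends only on $\gamma/q$.

The same bounds, with $\ell=1$, hold for the supremum over linear protocols when each agent has an initial state and $r$ further samples, all independent and standard Gaussian.

*Proof.* Appendix J.

Under link interception, neither bound depends on the graph. Even a complete graph with unlimited bandwidth needs order $\log N$ private bits per agent. We can also identify the dependence on $\gamma$ as interception becomes reliable.

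**Corollary 2.** In the finite setting of Theorem 7, let $\gamma\ge\frac12$, $\epsilon_0\in(0,1)$ and $N\ge(4/\epsilon_0)^{4q}$. For $\epsilon^\star\ge\epsilon_0$,
$$\ell+r\ge\frac{\epsilon_0^2\log N}{12288\,q^2(1-\gamma)}\ \text{ is necessary},\qquad r\ge\frac{\ln(N/(1-\epsilon_0))}{1-\gamma}\ \text{ is sufficient}.$$

*Proof.* Appendix K.

## VII. Numerical Example

Consider a directed ring with $N=25$ and $\gamma=\frac12$, as in [3]. With an invertible doubly stochastic $L$ and standard Gaussian initial states, Theorem 1 gives ICC a protection level of $2^{-25}\approx3\times10^{-8}$. Algorithm 1 with $12$ coins per agent raises this above $0.99$. For $N=10^6$, $27$ coins per agent suffice for the same level.

These values come from the formulas in Theorems 1 and 6. The constants in our general converse bounds are not optimized, and those bounds are informative only for much larger networks than this ring.

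## VIII. Conclusion

Missed packets can hide a consensus value from colluding adversaries, but the agents must spend private entropy to exploit them. The required amount is of order $\log N$ bits per agent on every strongly connected graph under link interception, and on graphs of bounded degree under agent interception. More communication does not reduce this order, and deterministic linear protocols fail with probability exponentially close to one. The best constant in (6) remains open, as does agent interception on general graphs of unbounded degree.

## Appendix A: Proof of Lemma 1

Suppose $\omega$ and $\omega'$ produce the same $T_i$, and consider the hybrid seed $\omega''=(\omega_i,\omega'_{-i})$. We claim that under $\omega''$, agent $i$ behaves as under $\omega$ and all other agents behave as under $\omega'$.

This follows by induction on time. The messages between $i$ and the other agents coincide under $\omega$ and $\omega'$. So, if the claim holds before time $k$, each agent has the same seed and received messages as in its own reference execution. It then has the same state and sends the same messages at time $k$.

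Consensus under $\omega''$ gives $S(\omega)=S(\omega'')=S(\omega')$, which proves (i).

For (ii), stop the induction at time $k$. Every level set of the truncated $T_i$ is then a product of a set of values of $\omega_i$ and a set of values of $\omega_{-i}$. On this set, $x_i(k)$ depends only on $\omega_i$, and $x_j(k)$ only on $\omega_{-i}$. Conditioning on a product set preserves independence. ∎

## Appendix B: Proof of Theorem 1

We have $\xi_i(k)=e_i^{\mathsf T}L^k(L-I)x(0)$. Consider two sequences of this form, generated by invertible $N\times N$ matrices $L$ and $L'$. Their difference satisfies the recurrence given by the product of the two characteristic polynomials. This product has degree $2N$ and a nonzero constant term, so the recurrence runs both forward and backward. Hence any $2N$ consecutive terms determine the whole sequence.

Almost surely, $2N$ consecutive increments of agent $i$ are eventually intercepted. If $x_i(0)$ is also intercepted, then $S=x_i(0)+\sum_k\xi_i(k)$ is determined. This fails for every $i$ with probability $(1-\gamma)^N$. For any fixed interception pattern the mean-square error is at most $\operatorname{Var}(S)$, so $\epsilon\le(1-\gamma)^N$.

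For equality we use the following fact. Let the protocol be linear, let $\omega$ be standard Gaussian, and fix the interception pattern. If every intercepted functional vanishes on a vector $v\ne0$, then the component of $\omega$ along $v$ is independent of the intercepted contents. Therefore
$$\operatorname{Var}(S|Z)\ge S(v)^2/\|v\|^2.\tag{7}$$
When all initial packets are missed, (7) applies with $v=\mathbf 1$. For doubly stochastic $L$ it gives $\operatorname{Var}(S|Z)\ge1/N=\operatorname{Var}(S)$. ∎

## Appendix C: Proof of Theorem 2

The packet coordinates and $S$ are linear functionals on $\mathbb R^D$. By Lemma 1, $S$ lies in the span of the coordinates of each cut. Keep finitely many packets of each cut, with the same span. Let $W_t$ be the span of the coordinates seen in $Y_1,\dots,Y_t$, and set
$$\Lambda=\frac{4D}{pm},\qquad\eta=p^\Lambda,\qquad\theta=\frac{2\eta}{p\Lambda},\qquad\Phi_t=\mathbf 1_{S\notin W_t}\,e^{-\theta\dim W_t}.$$
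Since $D\ge m$, we have $\Lambda\ge4$ and $\theta\le1$.

Condition on the first $t-1$ samples and suppose $S\notin W_{t-1}$. Choose an inclusion-minimal set of packets of cut $t$ whose span with $W_{t-1}$ contains $S$. Let $\rho$ be its size.

If $\rho\le\Lambda$, all these packets are sampled with probability at least $\eta$. The conditional mean of $\Phi_t$ is then at most $(1-\eta)\Phi_{t-1}$.

Suppose $\rho>\Lambda$. By minimality, each chosen packet has a coordinate outside the span of $W_{t-1}$ and the other chosen packets. Sampling $j$ of them therefore raises the dimension by at least $j$. Using $1-e^{-\theta}\ge\theta/2$, the conditional mean of $\Phi_t$ is at most
$$(1-p+pe^{-\theta})^\rho\,\Phi_{t-1}\le e^{-p\theta\Lambda/2}\Phi_{t-1}=e^{-\eta}\Phi_{t-1}.$$

It follows that $\mathbb E\Phi_m\le e^{-m\eta}$, and hence
$$\mathbb P(S\notin W_m)\le e^{\theta D-m\eta}=e^{-m\eta/2}.$$
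This event is independent of the seeds, so its probability also bounds $\epsilon$. ∎

## Appendix D: Proof of Theorem 3

Let $I$ be a maximal independent set. It is dominating, so $|I|\ge N/(\Delta+1)$. Its points are more than one unit apart. Comparing areas shows that a disk of radius $2$ contains at most $25$ of them, and a disk of radius $3$ at most $49$.

*(i)* A greedy choice gives $m\ge N/(25(\Delta+1))$ points of $I$ at mutual distances greater than $2$. Their closed neighborhoods are disjoint, so they form an $(m,1)$-family. Theorem 2 gives
$$\epsilon\le\exp\left(-\frac{N}{50(\Delta+1)}\,\gamma^{100(\Delta+1)/\gamma}\right)=\exp\left(-N^{1-o(1)}\right).$$

*(ii)* For each pair in $I$ at graph distance at most $3$, add to $I$ the interior vertices of one shortest path between them. Call the resulting dominating set $B$. It induces a connected graph, because the dominators of adjacent agents are at graph distance at most $3$. Every agent has at most $c_0=49+2\binom{49}2$ neighbors in $B$. Counting edges gives $|B|\le c_0N/d_{\min}$.

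Let $n=\lceil2\ln N/(1-\gamma)^2\rceil$. For large $N$ we have $d_{\min}\ge c_0n$, so every $B'\subseteq B$ has at least $n|B'|$ neighbors. Hall's theorem gives disjoint sets $F_b$, $b\in B$, each consisting of $n$ neighbors of $b$. Their union $F$ has size $o(N)$. The protocol has three stages.

1. Each $i\in F_b$ sends $x_i(0)$ to $b$. Agent $b$ then broadcasts these values, one per step. Now $b$ and its neighbors know $K_b=\sum_{i\in F_b}x_i(0)$.
2. The differences $K_b-K_{b'}$ along a spanning tree of $B$ are flooded. Every agent can then compute $K=K_{b_0}$ for a fixed $b_0\in B$.
3. Each $i\notin F$ floods $x_i(0)-K$.

Every agent now knows all $K_b$ and all initial states outside $F$, and so knows the average.

In stage 1, each value is missed in both of its packets with probability $(1-\gamma)^2$, independently of the other values. With probability at least $1-Ne^{-(1-\gamma)^2n}\ge1-1/N$, every $F_b$ contains an agent whose value is missed twice. Choose one such agent for each $b$. Let $v$ be the indicator vector of these agents together with all agents outside $F$.

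Then $K_b(v)=1$ for all $b$, so every intercepted functional vanishes on $v$. By (7),
$$\epsilon\ge(1-1/N)(1-|F|/N)\to1.\qquad∎$$

## Appendix E: Proof of Lemma 2

Let $s=\mathbb E|g|$ and $\tau=\mathbb E|\mathbb E[g|Y]|$, so that $\tau\le s$. Let $d$ count the coordinates where $T$ differs from $t$, and let $d_A$ count the sampled ones among them. The polynomial $F(z)=\mathbb E[gz^d]$ satisfies $F(0)=\mathbb E[g\mathbf 1_{T=t}]$, and $|F|\le s$ on the unit disk.

For $|u|\le1$, the variable $u^{d_A}$ is a function of $Y$ of modulus at most one. Its mean given $T$ is $(1-p+pu)^d$. Hence $|F(z)|\le\tau$ whenever $|z-(1-p)|\le p$. If $p\ge\frac12$, this disk contains $0$ and the claim follows.

Otherwise substitute $z=1-1/\zeta$. The two disks correspond to $\operatorname{Re}\zeta\ge\frac12$ and $\operatorname{Re}\zeta\ge\frac1{2p}$, and $z=0$ corresponds to $\zeta=1$. Hadamard's three-lines theorem gives
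$$|F(0)|\le\tau^{p/(1-p)}s^{1-p/(1-p)}\le\tau^ps^{1-p}.\qquad∎$$

## Appendix F: Proof of Lemma 3

The case $\sigma=0$ is trivial, so normalize $S$ to mean $0$ and variance $1$. Put $U=n_Y/n\le1$. Since $\eta\le2^{-4/p}\le p/16$, we have $\theta\le\theta\Lambda\le\frac14$.

*Case 1: some value $t$ has $\mathbb P(T=t)\ge2^{-\Lambda}$.* With $\mathrm i=\sqrt{-1}$, define
$$g=\tfrac12(1+\mathrm iS)^2,\qquad a=\mathbb E\big[|g|\,\big|\,Y\big],\qquad b=\big|\mathbb E[g|Y]\big|.$$
Then $|g|=(1+S^2)/2\ge\frac12$ and $\mathbb Ea=\mathbb E|g|=1$. Expanding the squares gives
$$a^2-b^2=\mathbb E[S^2|Y]-\mathbb E[S|Y]^2=\sigma_Y^2.$$
By Lemma 2, $\mathbb Eb\ge2^{-(\Lambda+1)/p}=\sqrt\eta$. The Cauchy–Schwarz inequality now yields
$$\mathbb E\sigma_Y=\mathbb E\sqrt{(a-b)(a+b)}\le\sqrt{1-(\mathbb Eb)^2}\le\sqrt{1-\eta}.$$
Since $U\le1$, this proves (3).

*Case 2: every value of $T$ has probability below $2^{-\Lambda}$.* Since $\mathbb E\sigma_Y^2\le1$, Cauchy–Schwarz reduces (3) to $\mathbb EU^\theta\le1-\eta$. Define
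$$P_j(t)=\mathbb P(T^j=t^j\mid T^1=t^1,\dots,T^{j-1}=t^{j-1}),\qquad Q=\prod_{j\in A}P_j(T),$$
choosing arbitrary conditional laws after null histories.

For fixed $A$, the fraction $U$ is a function of $t^A$, and these fractions sum to one. Consequently,
$$\mathbb E[U/Q\mid A]\le\sum_{t^A}U(t^A)\sum_{t^{A^c}}\prod_{j\notin A}P_j(t)=1.\tag{8}$$
The inner sum equals one, as is seen by summing from the last coordinate to the first.

For $u,v\in[0,1]$,
$$(1-p+pu)(1-p+pv)=1-p+puv-p(1-p)(1-u)(1-v)\le1-p+puv.$$
Apply this repeatedly and use $\prod_jP_j(T)\le2^{-\Lambda}$ to get
$$\mathbb E[Q^\theta|T]=\prod_j\big(1-p+pP_j(T)^\theta\big)\le1-p+p2^{-\theta\Lambda}\le1-\frac{p\theta\Lambda}2.\tag{9}$$

The weighted arithmetic–geometric mean inequality and $Q\le1$ give
$$U^\theta=(U/Q)^\theta\big(Q^{\theta/(1-\theta)}\big)^{1-\theta}\le\theta\,U/Q+(1-\theta)Q^\theta.$$
By (8) and (9),
$$\mathbb EU^\theta\le1-(1-\theta)\frac{p\theta\Lambda}2\le1-\frac{p\theta\Lambda}4=1-\eta.\qquad∎$$

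## Appendix G: Proof of Theorem 4

Since $\Omega$ is finite, each cut has a finite subfamily that determines its contents, and hence $S$. We sample only these subfamilies. Take $\Lambda=1+6H_0/(pm)$, so that the $\eta$ of Lemma 3 is the $\eta$ of the theorem.

Let $\sigma_t$ and $n_t$ be the posterior standard deviation and support size after $Y_1,\dots,Y_t$. Lemma 3 holds for every prior, so it applies to each successive posterior. Since $n_m\ge1$,
$$\mathbb E\sigma_m\le\mathbb E\big[\sigma_mn_m^{\theta/2}\big]\le e^{-m\eta/2}\,2^{\theta H_0/2}\sigma_0\le e^{-m\eta/4}\sigma_0.$$
The last step uses $\frac12\theta H_0\ln2\le\frac13m\eta\ln2\le\frac14m\eta$.

Let $\sigma_Z=\sqrt{\operatorname{Var}(S|Z)}$. The samples can be generated from $Z$, so $\mathbb E[\sigma_Z^2|Y_1,\dots,Y_m]\le\sigma_m^2$. Jensen's inequality gives $\mathbb E\sigma_Z\le\mathbb E\sigma_m$, which proves (4).

Finally, $\mathbb E\sigma_Z^4\le\mu\sigma_0^4$. Hölder's inequality $\mathbb E\sigma_Z^2\le(\mathbb E\sigma_Z)^{2/3}(\mathbb E\sigma_Z^4)^{1/3}$ then gives the bound on $\epsilon$. ∎

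## Appendix H: Proof of Theorem 5

Normalize $X$ to mean $0$ and variance $1$.

*One cut.* Let $J$ be finite-valued side information and let $Y$ be a $p$-sample of a finite-valued finite tuple $T$. Put $d=\operatorname{mmse}(X|J)-\operatorname{mmse}(X|J,Y)$. We claim that, for every $\Lambda>0$,
$$\operatorname{mmse}(X|J)\le\operatorname{mmse}(X|T)+4^\Lambda d^{\,p}+4\sqrt{\mu H(T|J)/\Lambda}.\tag{10}$$

Let $g=\mathbb E[X|J,T]-\mathbb E[X|J]$. Then
$$\operatorname{mmse}(X|J)-\operatorname{mmse}(X|T)\le\mathbb Eg^2\le1,\qquad\mathbb Eg^4\le16\mu,\qquad\mathbb E\big(\mathbb E[g|J,Y]^2\big)=d.$$
Let $s_J$ and $\tau_J$ be the conditional means, given $J$, of $|g|$ and $|\mathbb E[g|J,Y]|$. Then $\mathbb Es_J^2\le1$ and $\mathbb E\tau_J^2\le d$.

Call a value $t$ heavy if $\mathbb P(T=t|J)\ge2^{-\Lambda}$. By Lemma 2, a heavy value contributes at most $2^\Lambda\tau_J^{2p}s_J^{2(1-p)}$ to $\mathbb E[g^2|J]$. There are at most $2^\Lambda$ heavy values. By Hölder's inequality, they contribute at most $4^\Lambda d^{\,p}$ to $\mathbb Eg^2$.

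Markov's inequality, applied to $-\log\mathbb P(T=t|J)$ at $t=T$, shows that the other values have total probability at most $H(T|J)/\Lambda$. By Cauchy–Schwarz, they contribute at most $4\sqrt{\mu H(T|J)/\Lambda}$. This proves (10).

*Summing over cuts.* Let $M$ be the tuple of all packets sent before time $k$, and restrict the cuts to these packets. Put $p_0=\max\{0,2\gamma-1\}$, and take a preliminary $p_0$-sample $Y_0$ of $M$. Since $(1-p_0)(1-qp)=1-\gamma$, all of $Y_0,\dots,Y_m$ can be generated from $Z$. Define
$$J_t=(Y_0,\dots,Y_{t-1}),\qquad h_t=H(T_t|J_t),\qquad d_t=\operatorname{mmse}(X|J_t)-\operatorname{mmse}(X|J_{t+1}).$$

For any $p$-sample, the chain rule and the fact that conditioning reduces entropy give
$$H(T^A|J,A)\ge p\sum_lH(T^l|J,T^1,\dots,T^{l-1})=pH(T|J).$$
Thus $Y_0$ lowers the entropy of $M$ by at least $p_0H$, and each later $Y_t$ lowers it by at least $ph_t$. The $d_t$ telescope. Hence
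$$\sum_{t=1}^mh_t\le\frac{(1-p_0)H}{p},\qquad\sum_{t=1}^md_t\le1-\operatorname{mmse}(X|Z).\tag{11}$$

Since $1-p_0\le2(1-\gamma)$, some index $t$ satisfies both $d_t\le2/m$ and $h_t\le4(1-\gamma)H/(pm)$. Indeed, fewer than $m/2$ indices violate each condition.

By Lemma 1(ii), $X$ is conditionally independent of some $x_i(k)$ given $T_t$. Take $i=t$ if $t\ne j$, and any $i\ne j$ otherwise. It follows that
$$\operatorname{mmse}(X|T_t)\le\mathbb E(X-x_i(k))^2\le\delta,$$
where $x_i(k)$ is shifted and scaled in the same way as $X$. Now apply (10) with $\Lambda=\frac p4\log m$, and use $\operatorname{mmse}(X|Z)\le\operatorname{mmse}(X|J_t)$, to obtain (5). ∎

## Appendix I: Proof of Theorem 6

*(i)* With probability $(1-\gamma^r)^{N-1}$, at least one coin of every agent $i\ne1$ is missed. Fix such a pattern. Flip one missed coin of each of these agents, flip one coin of agent $1$, and replace $x(0)$ by $-x(0)$.

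This transformation preserves the law of the seeds and flips every $K_i$. It leaves the intercepted coins, the flooded bits and $s\,x(0)$ unchanged, so it preserves $Z$. It negates every $x(k)$, and also $S$.

For these patterns, the posterior laws of $x(k)$ and $S$ are therefore symmetric about zero, and zero is the best estimate. The pattern is independent of the seeds, so both bounds follow.

*(ii)* Label the levels $0,\dots,2^\ell-1$. Any sum of labels fits in $w=\ell+\lceil\log N\rceil$ bits. Send the coin vectors $c_i$ as in step 1 of Algorithm 1. For a public binary $2w\times r$ matrix $G$, split $Gc_i$ into two $w$-bit keys $(K_i',K_i'')$.

Call a pattern good if, for every $i\ne1$, the columns of $G$ at the missed coins of $i$ have rank $2w$. For uniformly random $G$, a given nonzero row combination vanishes on those columns with probability $((1+\gamma)/2)^r$. By a union bound, some fixed $G$ makes the probability of a bad pattern at most $N4^we^{-(1-\gamma)r/2}$. This is at most $\alpha$ for a suitable $r$ of the stated order. Given a good pattern, all keys are independent, uniform, and independent of the intercepted coins.

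Working from the leaves, each $i\ne1$ sends its subtree's label sum to its parent, masked by XOR with $K_i'$. The parents flood $K_i''\oplus K_{\pi(i)}''$, and agent $1$ floods the total masked by $K_1''$. Every agent can then recover $K_1''$ and the average. Given a good pattern and the intercepted coins, these $2N-1$ words are jointly uniform for every $x(0)$. ∎

## Appendix J: Proof of Theorem 7

Put $p=\gamma/q$ and $h=\ell+r\ge1$, and use the family of all $N$ agents.

*Lower bound.* The case $r=0$ is trivial. Otherwise apply Theorem 6(i) to the base protocol that floods the initial values and averages them.

*Upper bound.* A uniform variable on equally spaced levels has kurtosis below $3$, and so does an average of independent copies. Theorem 4 with $H_0=Nh$ gives
$$\epsilon\le3^{1/3}e^{-Nu},\qquad u=\tfrac16\,2^{-16h/p^2}.$$
If $Nu\ge1$, then $\epsilon\le e^{-Nu/2}$.

Suppose $Nu<1$. The derivations of (10) and (11) apply with $X$ equal to the normalized $S$, the finite cuts of Appendix G, the present $p$, and $p_0=0$. Here $\operatorname{mmse}(X|T_t)=0$ and $H\le Nh$. By (11), some $t$ has $h_t\le h/p$, and every $t$ has $d_t\le1-\epsilon$. Taking $\Lambda=768h/p$ in (10) gives
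$$\epsilon\le4^\Lambda(1-\epsilon)^p+\tfrac14.$$
Put $v=4^{-(\Lambda+1)/p}\le\frac12$. Either $\epsilon\le\frac12$, or the last display gives $1-\epsilon\ge v$. In both cases $\epsilon\le1-v\le e^{-Nuv}$.

For every $N$ we therefore have
$$\epsilon\le e^{-Nuv}\le(1-uv/2)^{N-1}.$$
Since $uv/2\ge2^{-1600h/p^2}$, we may take $\beta=2^{-1600/p^2}$.

*Linear protocols.* Theorem 2 with $D=Nh$ gives $\epsilon\le\exp(-\frac N2\,2^{-4h/p^2})$. This implies the upper bound with the same $\beta$.

For the lower bound, let $r\ge1$. Run steps 1–3 of Algorithm 1 with $K_i$ equal to the sum of the samples of agent $i$, flooding the differences $K_i-K_{\pi(i)}$. Each agent then floods $x_i(0)-\lambda K_1$ for a constant $\lambda$, after which all agents can compute the average.

With probability $(1-\gamma^r)^{N-1}$, every agent has a sample that is not intercepted in step 1. Consider the vector with entry $\lambda$ at every initial state, entry $1$ at one such sample of each agent, and zeros elsewhere. Every intercepted functional vanishes on it. By (7),
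$$\epsilon\ge(1-\gamma^r)^{N-1}\frac{\lambda^2}{1+\lambda^2}.$$
Letting $\lambda\to\infty$ completes the proof. ∎

## Appendix K: Proof of Corollary 2

Since $\Omega$ is finite, the states converge to $S$ uniformly. Let $k\to\infty$ in (5), with $m=N$, $p=1/(2q)$ and $H\le N(\ell+r)$. Then $\delta\to0$ and the limiting kurtosis is at most $3$, so
$$\epsilon^\star\le2N^{-1/(4q)}+32q\sqrt{\frac{3(1-\gamma)(\ell+r)}{\log N}}.$$
The first term is at most $\epsilon_0/2$, which gives necessity. Sufficiency follows from (6) and $(1-\gamma^r)^{N-1}\ge1-Ne^{-(1-\gamma)r}$. ∎
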